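# Learning Monotone Belief Networks from Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer belief networks explain observed variables through many hidden causes. Efficient algorithms for learning them rely on a particular form for the conditional probability tables, usually noisy-OR. Can the network be learned if we know only that causes make their effects more likely? We answer this for networks of bounded fan-in. Our main result is a polynomial-time algorithm that recovers the graph exactly, and all priors and tables to any accuracy, from logarithmically many unlabeled samples. The tables are arbitrary monotone functions with a margin. The graph need only be *resolving*: disjoint sets of co-parents must differ in a sufficiently large constant number of children. The algorithm extends the median correction for triplet estimators into a procedure for conditioning on unobserved variables. We also show that a condition of this kind is necessary. If two such sets have the same children, the tables are not identifiable, and even learning the distribution can take exponentially many statistical queries.

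## 1 Introduction

A basic goal of unsupervised learning is to find the hidden causes behind observed data. Diseases produce symptoms, skills produce correct answers, and attributes of an input trigger labeling heuristics. The *two-layer belief network* models all of these: independent binary latent variables influence observed *sources* through a bipartite graph. Given only the sources, can we efficiently recover the latent variables, the graph, and the conditional probability tables?

Most provable algorithms for this problem concern noisy-OR networks (Kearns and Mansour, 1998; Halpern and Sontag, 2013; Jernite et al., 2013; Arora et al., 2017). They depend on a product formula in which each cause contributes one factor. Halpern and Sontag (2013) posed the problem of going beyond noisy-OR. The product formula already fails for sigmoid tables, and unrestricted tables can encode noisy parities (Mossel and Roch, 2005). A natural class in between is that of *monotone* tables, in which activating a cause raises the probability of each of its effects.

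Our starting point is an idea of Chen et al. (2021), who estimate the accuracies of sources for a single hidden label. Their estimator is valid on a conditionally independent triplet, but unknown dependencies invalidate some triplets. They take the median over all triplets, so the invalid ones never have to be located. We apply this idea to a different quantity: the probability of an observed event *conditioned on latent variables*. We construct many disjoint proxies for a hidden event. Any given query depends on only a few of them through other causes, so a median removes the bias. The conditioned network is again monotone, and the step can be repeated.

This yields a polynomial-time algorithm for monotone networks of bounded fan-in (Theorem 1). It needs no parametric form, no genericity, and no pure children, meaning sources with a single parent. Out-degrees are unbounded, and child sets may be nested. Its one further requirement is that disjoint sets of co-parents differ in at least $D$ children, where $D$ is bounded in terms of the fan-in.

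Next, we show that this requirement is the right one up to the value of $D$. On every graph that violates it with $D=1$, some monotone networks are not identifiable (Theorem 2). This gives an exact characterization when parent sets are repeated sufficiently often. Settling for density estimation does not remove the obstacle, since without the requirement that task needs exponentially many statistical queries (Theorem 3).

We give two applications. First, we verify our assumptions for sigmoid networks with positive weights and for several families of graphs, including a model of weak supervision. Second, we show that for these networks a labeled sample is worth only a constant number of unlabeled ones.

## 2 Related Work

**Noisy-OR Networks.** Kearns et al. (1994) learn distributions generated by OR gates of bounded fan-in. Our test for isolating one latent variable uses probabilities of all-zero events in a similar spirit. Kearns and Mansour (1998) handle noisy-OR tables with identical priors and few weight values. Halpern and Sontag (2013) learn parameters on a known graph from *singly coupled* triplets, whose members share one parent and no other. Jernite et al. (2013) also recover the graph, using singly coupled quartets. Arora et al. (2017) allow large fan-in with random weights, at an error that does not vanish with the sample size. Their results use the noisy-OR form and cover some graphs that ours do not. To our knowledge, no earlier polynomial-time algorithm recovers the graph and arbitrary monotone tables without pure children.

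**Identifiability.** Xu (2017) identifies monotone latent class models using pure children, and Lee and Gu (2025) use two triangular blocks in the graph. Kivva et al. (2021) reconstruct latent graphs from an oracle for mixture components. These works allow dependent latent variables, which we do not. Lin and Xu (2026) characterize identifiability for Boolean factor models. Our graph condition with $D=1$ is a local version of the L-matrix property of Klee et al. (1984).

**Method of Moments.** The median over estimates that may be invalid comes from Chen et al. (2021). Unbiased proxies for hidden labels appear in learning with label noise (Natarajan et al., 2013). Multilinear polynomials that annihilate mixture components are a standard tool for mixtures of product distributions (Gordon et al., 2021). We need only one component to be separated from the rest, and the others may be unidentifiable.

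## 3 Background and Problem Setting

We describe the model and the graph condition, and then the objects that the algorithm manipulates.

**Setup.** The latent variables $Y_1,\dots,Y_q\in\{0,1\}$ are independent, with priors $\pi_j=\Pr(Y_j=1)$. The sources $\lambda_1,\dots,\lambda_m\in\{0,1\}$ are independent given $Y$. Source $i$ has a parent set $P_i\subseteq[q]$ and a table $p_i$, with $\Pr(\lambda_i=1\mid Y)=p_i(Y_{P_i})$. We write $N(A)$ for the set of sources with a parent in $A$. We observe $n$ independent draws of $\lambda$. The number $q$, the graph, the priors and the tables are all unknown.

**Theoretical model.** The learner is given integers $1\le\kappa\le k$ and a number $\gamma\in(0,1/2]$.

**Assumption 1.** *Each source has at most $k$ parents, two sources share at most $\kappa$ parents, and each latent variable has a child. All priors lie in $[\gamma,1-\gamma]$. Changing any one parent of source $i$ from $0$ to $1$ increases $p_i$ by at least $\gamma$.*

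One can always take $\kappa=k$. A smaller $\kappa$ only improves the bounds.

**Definition 1.** *A source **resolves** a pair $(A,B)$ of disjoint sets of latent variables if it has a parent in exactly one of them. The graph is **$D$-resolving** if*
$$|N(A)\,\triangle\,N(B)|\ge D$$
*for all disjoint $A,B$ such that $A\cup B$ is a nonempty subset of some parent set.*

**Cores and sunflowers.** The *core* $K(S)$ of a set $S$ of sources consists of the latent variables with at least two children in $S$. The sources in $S$ are independent given $Y_{K(S)}$. We call $S$ a *sunflower* if $K(S)\subseteq P_i$ for every $i\in S$.

**Conditioning.** Fixing some latent variables and deleting them from the graph gives another network satisfying Assumption 1. Each core loses the deleted variables, and sunflowers remain sunflowers. We write $Y_K\equiv b$ for the event that all variables in $K$ equal $b$.

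**Access to the distribution.** An *$(M,\eta)$-oracle* returns $\Pr(\lambda_T=x)$ to within $\eta$ for every $|T|\le M$ and $x\in\{0,1\}^T$. We write $\hat{\mathbb E}$ for expectations computed from its answers. We use the constants
$$r=2^\kappa,\qquad M=2r(k+2),\qquad L=2\big((k+1)M+r\big)+1,$$
$$s=\max\big\{2Lr,\ (k(2r+2k))^{\kappa+1}\big\},\qquad D_{k,\kappa}=k\,(ks)^{\kappa+1}.$$
The threshold $D_{k,\kappa}$ is polynomial in $k$ for fixed $\kappa$ and is always at most $2^{O(k^3)}$. It does not depend on the size of the network, the margin, or the target accuracy.

## 4 Theoretical Results

In Section 4.1 we show how to condition on latent variables using unlabeled data. In Section 4.2 we use this operation to recover the network. In Section 4.3 we show what fails on graphs that are not resolving. The algorithms are in Appendix B and the proofs are in Appendix C.

### 4.1 Conditioning via Medians

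Our first result is a procedure, Pin, that turns an oracle for a network into an oracle for a conditioned network. It does not know the graph.

**Proposition 1.** *There is a constant $c=O(kr)$ with the following property. Let $\mathcal O$ be an $(M',\eta)$-oracle for a network satisfying Assumption 1, where $2r\le M'\le M$ and $\eta\le\gamma^c$. For any set $S$ of $s$ sources and any $b\in\{0,1\}$, $\mathrm{Pin}(\mathcal O,S,b)$ either rejects or returns a weight $v$ and an oracle $\mathcal O'$.*

1. *If $S$ is a sunflower, Pin does not reject.*
2. *If Pin does not reject, then $|K(S)|\le\kappa$ and $v$ is within $\gamma^{-c}\eta$ of $\Pr(Y_{K(S)}\equiv b)$. Moreover, $\mathcal O'$ is an $(M'-2r,\gamma^{-c}\eta)$-oracle for the network conditioned on this event.*

The procedure has three parts, which we describe for $b=0$.

- **Fit.** The sources of a sunflower form a mixture of at most $r$ product distributions. By monotonicity, the component $Y_{K(S)}\equiv0$ lies at least $\gamma$ below all others in every coordinate. We fit a mixture of this shape.
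- **Proxies.** Each block $B$ of $r-1$ sources gives a polynomial $h_B$ with mean $1$ in the lowest fitted component and mean $0$ in the others.
- **Median.** With $2L$ disjoint blocks, we estimate $\Pr(\lambda_T=x\mid Y_{K(S)}\equiv 0)$ by
$$\operatorname*{median}_{l\le L}\ \frac1v\,\hat{\mathbb E}\big[h_{B_l}\,h_{B_l'}\,\mathbf 1\{\lambda_T=x\}\big].\tag{1}$$

When $\kappa=1$, each block is one source, and (1) is a median over triplets made of two sources and the queried event. In general, the median removes two biases. A block may share a parent with $T$ outside the core, which is the type of unmodeled dependency treated by Chen et al. (2021). A block may also be a poor proxy because the upper components were fitted incorrectly. We show that each problem affects few blocks.

### 4.2 Recovery of the Network

**Theorem 1.** *Suppose that Assumption 1 holds and the graph is $D_{k,\kappa}$-resolving. Let $\varepsilon,\delta\in(0,1/2)$. There is a deterministic algorithm that, given*
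$$n=\gamma^{-O(k^22^\kappa)}\,\frac{\log(m/\delta)}{\varepsilon^2}$$
*unlabeled samples, has the following guarantee with probability at least $1-\delta$. Up to relabeling the latent variables, it returns the exact graph, and it returns every prior and table entry to within $\varepsilon$. Its running time is $(m/(\gamma\varepsilon))^{C}\log(1/\delta)$, where $C=(k2^\kappa)^{O(\kappa)}$.*

Pin can only set a whole core to all zeros or all ones. The resolving condition ensures that sequences of such steps reach every configuration of every parent set.

For example, take three latent variables, and let each of the parent sets $\{1,2\},\{1,3\},\{2,3\}$ occur many times. This graph is resolving, although it has no pure child and no singly coupled triplet. Pinning $\{1,2\}$ to $0$ and then the rest of $\{1,3\}$ to $1$ gives $Y=(0,0,1)$. The opposite order gives $Y=(1,0,1)$. The sources whose means differ between the two orders are exactly the children of $Y_1$.

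The theorem also gives proper density estimation. By coupling the latent variables and then the sources, the learned network is within $(q+m)\varepsilon\le(k+1)m\varepsilon$ of the truth in total variation.

### 4.3 Necessity of the Graph Condition

Call a network *strictly monotone* if it satisfies Assumption 1 for some $\gamma>0$.

**Theorem 2.** *Consider any graph of fan-in at most $k$ in which every latent variable has a child. If it is not $1$-resolving, then it carries a continuum of networks with $\gamma=1/(8k^2)$ that have different tables and the same distribution of $\lambda$.*

**Corollary 1.** *Suppose that a graph satisfies the graph requirements of Assumption 1, and that each of its parent sets occurs at least $D_{k,\kappa}$ times. Then the strictly monotone networks on this graph are identifiable up to relabeling if and only if the graph is $1$-resolving.*

One might still hope to learn the distribution on the remaining graphs. We rule this out for statistical query algorithms (Kearns, 1998), a class that includes ours. Such an algorithm requests expectations of functions $\phi(\lambda)\in[-1,1]$ and receives them up to an additive tolerance.

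**Theorem 3.** *For every $d_0$ there is $\rho>0$ such that the following holds for infinitely many $m$. There is a graph with $m$ sources, fan-in $6$ and at least $d_0$ children per latent variable, and a distribution over networks on it with $\gamma=1/32$, that is hard in this sense. For any algorithm that knows the graph and makes at most $2^{\rho m}$ queries of tolerance $2^{-\rho m}$, there are valid answers under which its output has expected total variation distance $1-o(1)$ from the distribution of $\lambda$.*

## 5 Applications

We now examine which networks Theorem 1 covers, and what it implies about the value of observing the latent variables.

### 5.1 Tables and graphs that are covered

A sigmoid table with weights in $[a,W]$ and bias in $[-W,W]$ has margin at least $ae^{-(k+1)W}/4$. A noisy-OR table with edge probabilities in $[a,1-a]$ and leak probability at most $1-a$ has margin at least $a^{k+1}$. Different sources may use different forms, and the learner need not know which.

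**Proposition 2.** *A graph of fan-in at most $k$ is $D$-resolving in each of these cases.*

1. *The latent variables can be ordered so that each has $D$ children whose other parents all precede it.*
2. *Every $j$ satisfies $|N(j)|\ge D+(k-1)\max_{j'\ne j}|N(j)\cap N(j')|$.*
3. *Each source independently picks $k$ parents uniformly, with $q\ge2k^2$ and $m\ge32q(D+\ln q)$. Here the claim holds with probability at least $1-q^{-k}$.*
4. *The graph is obtained by adding a common parent of all sources to a $D$-resolving graph in which each parent set is disjoint from the parent sets of at least $D$ sources.*

The first case includes hierarchies with nested child sets. The last is a model of weak supervision. The common parent is the true label, and the other latent variables are unknown factors that correlate the errors of the sources. Theorem 1 recovers these factors together with the accuracies.

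### 5.2 The value of observing the latent variables

Fix $k$ and $\gamma\le1/(4k)$, and let $\varepsilon\le1/12$. Start from tables with values in $[1/4,1/2]$, and form $m$ alternatives by adding $3\varepsilon$ to one table at a time. Any two alternatives have KL divergence $O(\varepsilon^2)$ per sample, even if the graph is known and $Y$ is observed. By Fano's inequality, accuracy $\varepsilon$ requires $\Omega(\varepsilon^{-2}\log m)$ labeled samples. Theorem 1 attains this rate without labels. The ratio of the unlabeled to the labeled sample complexity is therefore bounded independently of $m$ and $\varepsilon$.

## 6 Conclusion

We showed that two-layer belief networks of bounded fan-in can be learned with no parametric assumption on their monotone tables. The contributions are a) a median-based procedure for conditioning on latent variables, b) polynomial-time recovery on resolving graphs, and c) statistical and computational lower bounds without the resolving condition.

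The constants are large, and we do not claim that the algorithm is practical. We also do not determine the smallest sufficient $D$. It is at least $3$, since one latent variable with two children has five parameters and only three observable degrees of freedom. Closing this gap, and making the exponent of $m$ independent of $k$, remain open.

---

# Supplementary Materials

## A Glossary

| Symbol | Meaning |
|---|---|
| $q,\ m,\ n$ | Numbers of latent variables, sources and samples |
| $P_i,\ p_i,\ \pi_j$ | Parent set, table and prior |
| $k,\ \kappa,\ \gamma$ | Bounds on fan-in, shared parents and margin |
| $N(A),\ K(S)$ | Children of $A$; core of $S$ |
| $r,\ M$ | Maximum number of core states; largest marginal used |
| $L,\ s$ | Number of terms in the median; size of a candidate set |
| $v_\ell,\ \mu_{i\ell}$ | Weights and means of a fitted mixture |
| $h_B$ | Proxy built from block $B$ |

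## B Additional Algorithmic Details

After decreasing $\gamma$ by a factor of at most two, we assume that it is a power of $1/2$.

A *fit* on $S$ is a mixture of $r'\le r$ product distributions on $\{0,1\}^S$, whose weights $v_\ell$ and mean vectors $\mu_\ell=(\mu_{i\ell})_{i\in S}$ satisfy
$$v_1\ge\gamma^\kappa,\qquad \mu_{i\ell}\ge\mu_{i1}+\gamma\quad\text{for all } i\in S,\ \ell\ge2 .$$
A *block* is a tuple $B=(i_2,\dots,i_r)$ of distinct members of $S$. Its *proxy* is the multilinear polynomial
$$h_B(\lambda)=\prod_{\ell=2}^{r'}\frac{\mu_{i_\ell\ell}-\lambda_{i_\ell}}{\mu_{i_\ell\ell}-\mu_{i_\ell1}}.\tag{2}$$
It satisfies $h_B(\mu_1)=1$ and $h_B(\mu_\ell)=0$ for $\ell\ge2$, and $|h_B|\le\gamma^{-r}$ on $[0,1]^S$.

**Algorithm 1: $\mathrm{Pin}(\mathcal O,S,0)$ with error parameter $\eta$.**

1. Let $\Delta$ be the largest power of $1/2$ not exceeding $\min\{\gamma,\eta/(4r)\}$. Search all fits on $S$ whose parameters are multiples of $\Delta$.
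2. Select one whose marginal probabilities on all sets of at most $2r$ sources are within $2\eta$ of the answers of $\mathcal O$. Reject if there is none.
3. Fix disjoint blocks $B_1,B_1',\dots,B_L,B_L'$ in $S$. Return $v=v_1$ and the oracle (1).

For $b=1$, run the same procedure on $1-\lambda$. Complementing all sources and latent variables preserves Assumption 1.

A *plan* is a sequence $\sigma=((S_1,b_1),\dots,(S_e,b_e))$ with $e\le k+1$ and $|S_a|=s$. Its domain is $\operatorname{dom}\sigma=\bigcup_aK(S_a)$, where cores are taken in the original graph. It *assigns* to $j\in\operatorname{dom}\sigma$ the bit $b_a$ for the first $a$ with $j\in K(S_a)$. To *run* a plan, we call Pin on its entries in order, starting from the empirical oracle. After each call we pass on the returned oracle and multiply the error parameter by $\gamma^{-c}$.

**Algorithm 2: Learning the network.**

1. Use the empirical marginals as an $(M,\eta)$-oracle, with $\eta=\varepsilon\gamma^{c(k+1)+\kappa+5}$.
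2. For each plan $\tau$ of length at most $k-1$ and each pair $S,S'$ of sets of size $s$:
   - Run the eight plans that extend $\tau$ by $(S,b)$ and $(S',b')$ in either order. Skip this choice if any call rejects.
   - For $b\in\{0,1\}$, let $\theta_b$ be the last weight returned by $\tau,(S',b)$ divided by the last weight returned by $\tau,(S,b),(S',b)$.
   - If $|\theta_0+\theta_1-1|<\gamma/2$, record a latent variable with prior $\theta_1$. Its children are the sources whose estimated means under $\tau,(S,0),(S',1)$ and $\tau,(S',1),(S,0)$ differ by more than $\gamma/2$.
3. Keep one record for each distinct child set. This defines the graph.
4. For each $i$ and $y\in\{0,1\}^{P_i}$, search this graph for a plan of at most $k$ sunflowers that assigns $y$ to $P_i$. Run it, and output the estimated mean of $\lambda_i$ as $p_i(y)$. Clip all outputs to $[0,1]$.

## C Proofs

### C.1 Proof of Proposition 1

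By symmetry, take $b=0$. We write $u\approx u'$ if $|u-u'|\le\gamma^{-O(kr)}\eta$. Since $\gamma\le1/2$, this notation absorbs factors such as $r$ and $2^M$. We choose $c$ sufficiently large relative to the implied exponents.

**Sunflowers are accepted.** Let $S$ be a sunflower with core $K$, so that $|K|\le\kappa$. Given $Y_K$, its sources are independent. The state $Y_K\equiv0$ has probability at least $\gamma^\kappa$. Every other state raises the mean of every source in $S$ by at least $\gamma$. Hence the true distribution of $\lambda_S$ is a fit.

Round its means down to multiples of $\Delta$. This preserves the gaps because $\Delta$ divides $\gamma$. Round down $v_\ell$ for $\ell\ge2$, and give the remaining mass to $v_1$. Marginal probabilities on at most $2r$ sources change by at most $4r\Delta\le\eta$, so the search succeeds.

**Accepted sets give correct oracles.** Now let $S$ be any set for which a fit is selected. The marginal probabilities of this fit on at most $2r$ sources are within $3\eta$ of the truth.

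By Lemma 1, $S$ contains a sunflower $S^*$ of size $2r+2k$. Let $K$ be its core, so that $|K|\le\kappa$. Define
$$w_y=\Pr(Y_K=y),\qquad \nu_i(y)=\mathbb E[\lambda_i\mid Y_K=y]\quad(i\in S).$$
The true distribution on $S^*$ is a fit. For a block $B$ in $S^*$, let $a_B$ be the proxy (2) built from these true parameters, so that $a_B(\nu(y))=\mathbf 1\{y=0\}$. We reserve $h_B$ for the selected fit.

*Step 1: the lowest fitted component is correct.* Fix $T\subseteq S$ with $|T|\le2$. Remove from $S^*$ the members of $T$, and also the sources that share a parent outside $K$ with $T$. Each latent variable outside $K$ has at most one child in $S^*$, so at most $2+2k$ sources are removed. Take $2r-2$ of the remaining sources and split them into blocks $B,B'$. Then $\lambda_B,\lambda_{B'},\lambda_T$ are independent given $Y_K$.

For $F=1$ and for $F=\prod_{i\in T}\lambda_i$, we have
$$\mathbb E[a_Bh_{B'}F]=\alpha\,\mathbb E[F\mid Y_K\equiv0],\qquad \alpha=w_0\,h_{B'}(\nu(0)),$$
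$$\mathbb E_{\rm fit}[a_Bh_{B'}F]=\beta\,F(\mu_1),\qquad \beta=v_1\,a_B(\mu_1).$$
The integrand depends on at most $2r$ sources and is bounded by $\gamma^{-2r}$. Therefore
$$\alpha\approx\beta,\qquad \alpha\,\mathbb E[F\mid Y_K\equiv0]\approx\beta F(\mu_1).\tag{3}$$

We can choose the split so that $\max\{\alpha,\beta\}\ge\gamma^\kappa$. If at least $r-1$ of the $2r-2$ sources satisfy $\nu_i(0)\le\mu_{i1}$, form $B'$ from them. Every factor of $h_{B'}(\nu(0))$ is then at least $1$. Otherwise, form $B$ from sources with $\mu_{i1}<\nu_i(0)$, and every factor of $a_B(\mu_1)$ is at least $1$. With this choice, (3) gives
$$\mathbb E\Big[\prod_{i\in T}\lambda_i\ \Big|\ Y_K\equiv0\Big]\approx\prod_{i\in T}\mu_{i1}\qquad(T\subseteq S,\ |T|\le2).\tag{4}$$

In particular, $\nu_i(0)\approx\mu_{i1}$ for all $i\in S$. It follows that $h_B(\nu(0))\approx1$ for every block in $S$, and $a_B(\mu_1)\approx1$ for every block in $S^*$. The relation $\alpha\approx\beta$ now gives $w_0\approx v_1$.

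*Step 2: the core of $S$ is $K$.* By (4), any two sources in $S$ have covariance $\approx0$ given $Y_K\equiv0$. If they shared a parent outside $K$, Lemma 3 applied to the conditioned network would make this covariance at least $\gamma^3/2$. That is impossible for $\eta\le\gamma^c$. Hence $K(S)\subseteq K$, and the reverse inclusion holds because $S^*\subseteq S$. All sources in $S$ are therefore independent given $Y_K$.

*Step 3: most blocks are accurate proxies.* For a block $B$ in $S$, define
$$g_B=\big(\sqrt{w_y}\,h_B(\nu(y))\big)_{y\ne0},$$
a vector of dimension at most $r-1$. For disjoint blocks $B,B'$,
$$\langle g_B,g_{B'}\rangle=\mathbb E[h_Bh_{B'}]-w_0\,h_B(\nu(0))\,h_{B'}(\nu(0)).$$
The first term is $\approx\mathbb E_{\rm fit}[h_Bh_{B'}]=v_1$, and the second is $\approx v_1$ by Step 1. So these inner products are at most some $\eta_1=\gamma^{-O(kr)}\eta$ in absolute value.

Call $B$ *inaccurate* if $\|g_B\|^2>r\eta_1$. If $r$ of the $2L$ blocks were inaccurate, their Gram matrix would be strictly diagonally dominant and hence have rank $r$. This is impossible in dimension at most $r-1$. Fewer than $r$ of the blocks are therefore inaccurate.

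*Step 4: the median is correct.* Fix a query $(T,x)$ with $|T|\le M'-2r$. Call $l\le L$ *bad* if one of $B_l,B_l'$ is inaccurate, contains a member of $T$, or shares a parent outside $K$ with $T$. By Steps 2 and 3, there are at most $r+M+kM<L/2$ bad indices.

For every other $l$, conditional independence gives
$$\mathbb E\big[h_{B_l}h_{B_l'}\mathbf 1\{\lambda_T=x\}\big]=\sum_yw_y\,h_{B_l}(\nu(y))\,h_{B_l'}(\nu(y))\Pr(\lambda_T=x\mid Y_K=y).$$
By Cauchy–Schwarz, the terms with $y\neq0$ contribute at most $\|g_{B_l}\|\|g_{B_l'}\|\le r\eta_1$ in absolute value. The term $y=0$ is $\approx v_1\Pr(\lambda_T=x\mid Y_K\equiv0)$. Replacing $\mathbb E$ by $\hat{\mathbb E}$ adds an error of at most $2^M\gamma^{-2r}\eta$.

Since $v_1\ge\gamma^\kappa$, more than half of the values in (1) are $\approx\Pr(\lambda_T=x\mid Y_K\equiv0)$. The same then holds for their median. ∎

### C.2 Proof of Theorem 1

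There are at most $(2m+1)^M$ events $\{\lambda_T=x\}$ with $|T|\le M$. By Hoeffding's inequality and a union bound, $n=O(M\eta^{-2}\log(m/\delta))$ samples give an $(M,\eta)$-oracle with probability at least $1-\delta$. This is the stated sample size. We work on this event.

**Running plans.** After a plan $\tau$, the core of $S$ in the conditioned network is $K(S)\setminus\operatorname{dom}\tau$. Each of the at most $k+1$ calls in a plan has error parameter at most $\gamma^c$ and an oracle of order at least $4r$. By induction, Proposition 1 gives two facts.

- A plan consisting of sunflowers is never rejected.
- For any plan that is not rejected, the returned weights and the source means given the plan's assignment are correct to within $\eta^*=\varepsilon\gamma^{\kappa+5}$.

**Every record is a true latent variable.** Consider a choice $(\tau,S,S')$ that is not skipped. Put
$$U=K(S)\setminus\operatorname{dom}\tau,\qquad U'=K(S')\setminus\operatorname{dom}\tau,\qquad J=U\cap U'.$$
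By independence, $\theta_b$ estimates
$$\frac{\Pr(Y_{U'}\equiv b)}{\Pr(Y_{U'\setminus U}\equiv b)}=\Pr(Y_J\equiv b).$$
Returned weights are at least $\gamma^\kappa$, so the error is at most $2\eta^*/\gamma^\kappa\le\varepsilon\gamma/8$.

The sum $\Pr(Y_J\equiv0)+\Pr(Y_J\equiv1)$ equals $2$ if $J=\emptyset$ and $1$ if $|J|=1$. It is at most $1-\gamma$ otherwise, since two latent variables disagree with probability at least $\gamma$. A record is thus made exactly when $J=\{j\}$ for some $j$, and then $|\theta_1-\pi_j|\le\varepsilon$.

In that case, the plans $\tau,(S,0),(S',1)$ and $\tau,(S',1),(S,0)$ have the same domain, and their assignments differ only at $j$. The two conditional means of $\lambda_i$ differ by at least $\gamma$ if $i\in N(j)$, and are equal otherwise. Since $2\eta^*<\gamma/2$, the recorded child set is $N(j)$.

**Every latent variable is recorded.** Fix $j$. Lemma 2 applied to $(\{j\},\emptyset)$ gives a sunflower $S$ with $j\in K(S)$. Start with the empty plan $\tau$, and write $U=K(S)\setminus\operatorname{dom}\tau$. The set $U$ lies in a parent set, so Lemma 2 applies to $(\{j\},U\setminus\{j\})$ and gives a sunflower $S'$.

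- If $j\in K(S')$, then $K(S')$ misses $U\setminus\{j\}$. The choice $(\tau,S,S')$ has $J=\{j\}$, and we stop.
- Otherwise, $K(S')$ meets $U\setminus\{j\}$. We append $(S',0)$ to $\tau$ and repeat. The set $U$ shrinks and still contains $j$.

The second case occurs at most $k-1$ times. All sets used are sunflowers, so the final choice is not skipped and $j$ is recorded.

Distinct latent variables have distinct child sets. Otherwise they would share a child, and no source would resolve them. Step 3 of Algorithm 2 therefore returns the exact graph.

**Every table entry is reached.** Fix $i$ and $y\in\{0,1\}^{P_i}$, and start with the empty plan $\sigma$. While $R=P_i\setminus\operatorname{dom}\sigma$ is nonempty, let $A=\{j\in R:y_j=1\}$ and $B=R\setminus A$. Lemma 2 gives a sunflower $S$ whose core meets exactly one of $A$ and $B$. Append $(S,1)$ if it meets $A$, and $(S,0)$ if it meets $B$.

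Each step assigns at least one new member of $P_i$, and all new assignments in $P_i$ agree with $y$. After at most $k$ steps, the plan assigns $y$ to $P_i$. So the search in Step 4 succeeds. Under any such plan the conditional mean of $\lambda_i$ is $p_i(y)$, which is estimated to within $\eta^*\le\varepsilon$.

**Running time.** There are $m^{O(ks)}$ plans. Each call to Pin searches $(r/\eta)^{O(rs)}$ grid points. Each query to a returned oracle makes at most $L2^M$ queries to the previous one, and the recursion has depth at most $k+1$. Since $s=(k2^\kappa)^{O(\kappa)}$, the stated bound follows. ∎

### C.3 Proofs of Theorem 2 and Corollary 1

Let $(A,B)$ be a pair that no source resolves, with $\emptyset\ne A\cup B\subseteq P_{i_0}$. Both sets are nonempty, since otherwise $i_0$ would resolve the pair. Every source has parents in both sets or in neither.

Take uniform priors and the tables $p_i(y)=\frac14+\sum_{j\in P_i}c_{ij}y_j$, where
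$$c_{ij}=\frac1{4k|A\cap P_i|}\ \ (j\in A),\qquad c_{ij}=\frac1{4k|B\cap P_i|}\ \ (j\in B),\qquad c_{ij}=\frac1{4k}\ \ \text{otherwise}.$$
These tables take values in $[1/4,1/2]$ and have margin at least $1/(4k^2)$. Define
$$W=\mathbf 1\{Y_A\equiv1,Y_B\equiv0\}-\mathbf 1\{Y_A\equiv0,Y_B\equiv1\},$$
and replace $p_{i_0}$ by $p_{i_0}+tW$ with $|t|\le1/(8k^2)$. Flipping one latent variable changes $W$ by at most $1$, so the margin remains at least $1/(8k^2)$.

For each $x$, the probability $\Pr(\lambda=x)$ is affine in $t$, with slope
$$\pm\,\mathbb E\Big[W\prod_{i\ne i_0}\Pr(\lambda_i=x_i\mid Y)\Big].$$
Consider the map that exchanges the two configurations of $Y_{A\cup B}$ appearing in $W$ and fixes everything else. It preserves the distribution of $Y$ and every unperturbed table, and it negates $W$. The slope is therefore zero, which proves Theorem 2.

For Corollary 1, a $1$-resolving graph with the stated repetitions is $D_{k,\kappa}$-resolving. Suppose that two strictly monotone networks on it have the same distribution of $\lambda$. Apply Theorem 1 with a common $\gamma$, with $\delta=1/3$, and with $\varepsilon\to0$. The networks must then agree up to relabeling. The converse follows from Theorem 2, since there are finitely many relabelings. ∎

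### C.4 Proof of Theorem 3

We hide parities in the differences of paired latent variables, in the manner of dual-rail encodings for monotone circuits. We use the following result of Gallager (1963). For every $d>3$ there is $\rho>0$ such that, for infinitely many $m$, some binary matrix $H$ with $m$ columns has three ones per column, $d$ ones per row, and no nonzero kernel vector over $\mathbb F_2$ of weight below $\rho m$. Fix $d\ge\max\{d_0,2^{22}\}$.

**The networks.** For each of the $3m/d$ rows $j$, take two uniform latent variables $Y_j,Y_j'$. Let $V_j=Y_j+Y_j'-1$ and $W_j=Y_j-Y_j'$. For column $i$, define
$$\psi_i=\frac18\sum_{j:H_{ji}=1}V_j,\qquad \chi_i=\prod_{j:H_{ji}=1}W_j.$$
Write $x_i=2\lambda_i-1$ and $t=1/16$. For a uniformly random $\xi\in\{\pm1\}^m$, let $P_\xi$ be the network with
$$\mathbb E[x_i\mid Y,Y']=\psi_i+t\xi_i\chi_i.$$
Activating a parent raises $\psi_i$ by $1/8$ and changes $\chi_i$ by at most $1$. The margin of $p_i$ is therefore at least $1/32$.

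**Queries reveal little about $\xi$.** Given $V$, let $Q_V$ be the product distribution with means $\psi_i$, and let $Q$ be its average over $V$. Put $e_i=x_i/(1+\psi_ix_i)$. Under $Q_V$, the $e_i$ are independent, with mean zero and variance $1/(1-\psi_i^2)\le2$.

Given the latent variables, the likelihood ratio of $P_\xi$ to $Q_V$ is $\prod_i(1+t\xi_i\chi_ie_i)$. With a subscript $T$ denoting a product over $T$, any query $\phi$ satisfies
$$\mathbb E_{P_\xi}[\phi\mid V]-\mathbb E_{Q_V}[\phi]=\sum_{T\ne\emptyset}t^{|T|}\,\xi_T\,\mathbb E[\chi_T\mid V]\,\mathbb E_{Q_V}[\phi\,e_T].$$
Given $V$, the $W_j$ are independent and symmetric. So $\mathbb E[\chi_T\mid V]$ vanishes unless the indicator of $T$ lies in the kernel of $H$, which forces $|T|\ge\rho m$. Parseval's identity in $\xi$, Bessel's inequality under $Q_V$, and Jensen's inequality in $V$ give
$$\mathbb E_\xi\big(\mathbb E_{P_\xi}\phi-\mathbb E_Q\phi\big)^2\le(2t^2)^{\rho m}=2^{-7\rho m}.$$

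Fix the algorithm's randomness, and consider the run in which every query is answered by $\mathbb E_Q\phi$. Its output $\hat P$ does not depend on $\xi$. By Markov's inequality and a union bound, all of these answers are valid except with probability at most $2^{-4\rho m}$ over $\xi$.

**No fixed output is close to a typical $P_\xi$.** Let $E_\xi$ be the set of $x$ for which some latent configuration satisfies $\sum_i\xi_i\chi_ix_i\ge tm/32$. Hoeffding's inequality in $\xi$ and a union bound over configurations give
$$\mathbb E_\xi\,\hat P(E_\xi)\le2^{6m/d}\exp(-t^2m/2048)=o(1).$$

Now draw $\xi$, the latent variables and $x$ jointly from the model. Given the latent variables, the terms $\xi_i\chi_ix_i$ are independent, lie in $[-1,1]$, and have means $t\chi_i^2$. The sum $\sum_i\chi_i^2$ has mean $m/8$ and variance $O(dm)$, so it exceeds $m/16$ with probability $1-o(1)$. Hoeffding's inequality then gives $\mathbb E_\xi P_\xi(E_\xi)=1-o(1)$.

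The expected total variation distance between $\hat P$ and $P_\xi$ is therefore $1-o(1)$. ∎

### C.5 Proof of Proposition 2

Fix a pair $(A,B)$ as in Definition 1. Any source with exactly one parent in $A\cup B$ resolves it.

1. The earliest member of $A\cup B$ has $D$ such children.
2. Take any $j\in A\cup B$, and discard the children it shares with the at most $k-1$ other members. At least $D$ remain.
3. Fix $j$ and $k-1$ other latent variables. A source picks $j$ and none of the others with probability at least $\frac kq\big(1-\frac{(k-1)^2}{q-1}\big)\ge\frac k{2q}$. The expected number of such sources is at least $16k(D+\ln q)$. By a Chernoff bound, there are fewer than $D$ with probability at most $q^{-2k}$. A union bound over at most $q^k$ choices gives the claim.
4. Pairs that avoid the new variable keep their resolvers. Otherwise, let $i$ be a source whose parents contain $A\cup B$. Every source whose original parents are disjoint from those of $i$ has exactly one parent in $A\cup B$, namely the new variable. ∎

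## D Auxiliary Lemmas

**Lemma 1** (Existence of sunflowers). *For $p\ge2$, any set of at least $(kp)^{\kappa+1}$ sources contains a sunflower of size $p$.*

*Proof.* We follow the argument of Erdős and Rado (1960), with induction on the bound $\kappa\ge0$ on shared parents. If $\kappa=0$, any $p$ sources form a sunflower.

Let $\kappa\ge1$. If some latent variable is a parent of at least $(kp)^\kappa$ of the sources, restrict to these sources, delete that variable, and apply the induction hypothesis. Restoring the variable adds it to the core.

Otherwise, choose sources with pairwise disjoint parent sets greedily. Each choice excludes at most $k(kp)^\kappa$ sources, including itself, so $p$ choices are possible. They form a sunflower with empty core. ∎

**Lemma 2** (Resolving cores). *Suppose that the graph is $D_{k,\kappa}$-resolving. Let $A,B$ be disjoint, with $A\cup B$ a nonempty subset of a parent set. Then some sunflower of size $s$ has a core that meets exactly one of $A$ and $B$.*

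*Proof.* At least $k(ks)^{\kappa+1}$ sources resolve the pair, and each has a parent in $A\cup B$. Since $|A\cup B|\le k$, some $j\in A\cup B$ is a parent of at least $(ks)^{\kappa+1}$ of them. By Lemma 1, these contain a sunflower of size $s$. Its core contains $j$. The core also lies in the parent set of a resolving source, so it misses whichever of $A,B$ does not contain $j$. ∎

**Lemma 3** (Shared parents are detectable). *Under Assumption 1, distinct sources $i,i'$ with a common parent satisfy $\operatorname{Cov}(\lambda_i,\lambda_{i'})\ge\gamma^3/2$.*

*Proof.* Let $j$ be a common parent. By conditional independence and the law of total covariance,
$$\operatorname{Cov}(\lambda_i,\lambda_{i'})=\mathbb E\big[\operatorname{Cov}(p_i,p_{i'}\mid Y_j)\big]+\operatorname{Cov}\big(\mathbb E[p_i\mid Y_j],\,\mathbb E[p_{i'}\mid Y_j]\big).$$
The first term is nonnegative, because increasing functions of independent variables have nonnegative covariance (Harris, 1960). The second is at least $\pi_j(1-\pi_j)\gamma^2\ge\gamma^3/2$. ∎
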